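# FLIPPING THE COINS FIRST: A SHORT PROOF OF COVERAGE FOR MULTI-PATH SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-path speculative decoding draws $K$ draft paths and passes one of them to a verifier. The main guarantee for *Sequential Martingale Selection* (SMS) states that its proposals are realizable, contain a contracted copy of the full selector space, and capture a fraction $1-(1-1/K)^{K-1}$ of the best possible gain. We give a simpler, self-contained proof based on one identity, a split $q=m\rho+(1-m)\sigma$ of the draft distribution. Every selector produces a split, into the path it keeps and the paths it discards. Every split produces a sequential selector, whose output law can be read off by flipping its coins before drawing its paths. The same identity gives a guarantee of $1-(1-1/K)^K$ for accepted tokens, and we show that both constants are sharp.

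## 1 INTRODUCTION

A large language model ordinarily spends one forward pass on each token it emits. Speculative decoding reduces this cost by checking a cheaply drafted block in a single pass (Leviathan et al., 2023; Chen et al., 2023). When $K$ blocks are drafted, one can select a block and apply Block Verification (BV; Sun et al., 2025) under the law of that selection (Thomas et al., 2026).

The paper *Shaping What to Verify* (Anonymous, 2026), called the *source paper* below, introduces SMS as a tractable family of such selectors. We take its Theorem 5, on radial and objective coverage, as its main theorem, together with the realization statement in its Theorem 4. These results answer two questions. *First, why can every SMS proposal be obtained from $K$ samples?* The source paper sums over the position of the selected path and then uses a martingale to pass to prefixes. *Second, why is the family large enough?* It derives a density bound from antichain constraints and rescales a second martingale. We show that one mixture identity answers both questions.

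**Contributions.** First, we identify SMS gates with two-component splits of the draft distribution. Realization then follows from a case distinction: either some coin shows heads, or none does.

Second, we observe that every selector already defines a split. Coverage follows without antichain constraints or prefix-density martingales. Appendix A contains the entire proof of the main theorem and uses no outside result.

Finally, we record two consequences that the main proof does not need: a sharp bound on accepted tokens, and a self-contained derivation of the losslessness of the source paper's algorithm, SMS-LP1.

## 2 RELATED WORK

**Multi-Path Verification.** The closest work is the source paper, which has the only earlier proof of the coverage theorem known to us. We keep its witness proposal and its final appeal to concavity. Thomas et al. (2026) characterize all realizable proposals and express block efficiency as a sum of minima of linear functions. For a single token, SpecTr (Sun et al., 2023) gives a sequential rule within $1-1/e$ of optimal, and QuotaAccept (Chen et al., 2026) finds the best sequential verifier.

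**Rejection Sampling and Splitting.** The sequential gate is truncated rejection sampling. Its output law, Eq. (6) below, was obtained by Bauer & Mnih (2019) by summing a geometric series. Drawing a mixture label before the sample is the classical splitting device of Nummelin (1978) and Athreya & Ney (1978). Neither the formula nor the device is new here.

**Sequential Mechanisms.** Replacing a joint choice of winner by independent decisions with the same marginals is standard in the analysis of posted prices (Chawla et al., 2010; Yan, 2011). The resulting loss is the correlation gap (Agrawal et al., 2012). Our view of coverage is borrowed from that literature.

## 3 PRELIMINARIES

**Setup and notation.** Fix a finite vocabulary $\mathcal V$, a block length $L$, and $K\ge2$. Let $p$ and $q$ be the target and draft models, neither of which needs full support. For a distribution $r$ on $\mathcal V^L$, write $r(s)$ for the mass of the paths that begin with $s$. A *selector* sees $K$ independent paths from $q$ and returns one of them, possibly at random. The set of output laws of selectors is $\mathcal R_K(q)$.

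**Retained mass.** The objective is $J(r):=\sum_{|s|\le L}\mu_r(s)$, where

$$\mu_r(\varnothing)=1,\qquad \mu_r(sx)=\min\{r(sx),\ \mu_r(s)\,p(x\mid s)\}.\tag{1}$$

This is the BV recursion $w_r(sx)=\min\{1,w_r(s)p(x\mid s)/r(x\mid s)\}$ multiplied by $r(sx)$, with $\mu_r=rw_r$.

**The SMS family.** Fix $m\in(0,1)$. A *gate* is a family of numbers $(\alpha_s)_{|s|\le L}$ satisfying

$$0\le\alpha_s\le1,\qquad \alpha_\varnothing=m,\qquad \alpha_s=\sum\nolimits_x q(x\mid s)\,\alpha_{sx}\quad(|s|<L).\tag{2}$$

Put $d:=(1-m)^{K-1}$, $C:=(1-d)/m$ and $A_s:=d+C\alpha_s$. The family $\mathcal S_{K,m}(q)$ consists of the proposals $r_\alpha(y):=q(y)A_y$, $y\in\mathcal V^L$, as $\alpha$ ranges over gates. For $m=1/K$ we write $d_K$, $C_K$ and $\mathcal S_K(q)$.

The *sequential selector* shuffles the candidates and tosses a coin for each of the first $K-1$. The coin of path $y$ shows heads with probability $\alpha_y$. The selector returns the first candidate with heads, or the last candidate if there is none.

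## 4 TWO-COMPONENT SPLITS: WHY IS EVERY GATE REALIZABLE?

### 4.1 From Gates to Splits

A *split* at level $m$ is a pair of distributions $(\rho,\sigma)$ on $\mathcal V^L$ such that

$$q=m\rho+(1-m)\sigma.\tag{3}$$

**Lemma 1 (Gates Are Splits).** *For every gate there is a split, and for every split there is a gate, such that*

$$q(s)\,\alpha_s=m\,\rho(s)\qquad\text{for all }|s|\le L.\tag{4}$$

*Under this correspondence,*

$$r_\alpha=d\,q+(1-d)\,\rho.\tag{5}$$

Appendix A.1 gives the proof. Here $\rho$ is the law of a candidate given heads, and $\sigma$ is its law given tails. Eq. (3) does not mention prefixes, so both inclusions of the main theorem can now be proved without the prefix tree.

### 4.2 Flipping the Coins First

**Theorem 2 (Realization; Theorem 4 of the source paper).** *For every $m\in(0,1)$ and every gate, the sequential selector $\Gamma$ has output law*

$$q^\Gamma=d\,q+(1-d)\,\rho=r_\alpha.\tag{6}$$

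*Moreover, $q^\Gamma(s)=q(s)A_s$ for every prefix, and $q^\Gamma(x\mid s)=q(x\mid s)A_{sx}/A_s$ whenever $|s|<L$ and $q(s)>0$.*

Appendix A.2 gives the proof. The coins alone determine which position is selected. We may therefore choose the position first and draw the path that occupies it afterwards.

## 5 KEPT AND DISCARDED PATHS: HOW MUCH DO GATES COVER?

Sec. 4 turned a split into a selector. We now turn an arbitrary selector into a split.

### 5.1 The Coverage Theorem

Let $J^\star_{\mathcal R}$ and $J^\star_{\mathcal S}$ be the optimal values of $J$ over $\mathcal R_K(q)$ and $\mathcal S_K(q)$.

**Theorem 3 (Coverage; Theorem 5 of the source paper).** *For all $p$, $q$, $L$ and $K\ge 2$,*

$$d_Kq+(1-d_K)\mathcal R_K(q)\ \subseteq\ \mathcal S_K(q)\ \subseteq\ \mathcal R_K(q),\tag{7}$$

$$J^\star_{\mathcal S}-J(q)\ \ge\ (1-d_K)\big(J^\star_{\mathcal R}-J(q)\big).\tag{8}$$

Appendix A.3 gives the proof, which also explains the constants. A general selector marks exactly one of its $K$ candidates, so it splits $q$ at level $1/K$. SMS uses the same split but marks candidates independently. With probability $d_K$, it marks none of those it tests.

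Table 1 compares the two proofs.

**Table 1:** Ingredients of the two proofs. The middle column refers to the source paper's appendices.

| Step | Source paper | This proof |
|---|---|---|
| Bounded gate from a selector | Antichain constraints on singletons, then Bernoulli's inequality (B.1) | One path is kept and $K-1$ are discarded |
| Conservation of that gate | Prefix-density martingale (B.2) | Contained in Lemma 1 |
| Law of the selected path | Sum over positions, then a geometric series (B.3) | Some heads, or none |
| Law of its prefixes | Conditional expectation of a martingale (B.3) | Read off from Eqs. (4) and (6) |
| Concavity | Unrolled formula for $\mu_r$ (B.4) | Read off from Eq. (1) |

### 5.2 Accepted Tokens and Sharpness

The quantity $J-1$ is the expected number of accepted draft tokens (Appendix B.2). The split controls it as well.

**Proposition 4 (Sharp Constants).** *With $\delta_K:=(1-1/K)^K$,*

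$$J^\star_{\mathcal S}-1\ \ge\ (1-\delta_K)\big(J^\star_{\mathcal R}-1\big).\tag{9}$$

*For every $K\ge2$, the constants in Eqs. (8) and (9) are best possible.*

Appendix B.1 gives the proof. For $K=2$, the best gate thus obtains at least half of the optimal gain and at least three quarters of the optimal number of accepted tokens.

## 6 ONLINE GATES: WHY IS SMS-LP1 LOSSLESS?

SMS-LP1 builds its gate from the root, starting with $A_\varnothing=B_\varnothing=1$. At a prefix $s$ with $|s|<L$ and $q(s)>0$, write $q_x=q(x\mid s)$ and $c_x=B_sp(x\mid s)$, and set

$$a^-_x=\big[A_sq_x-\max\{d_Kq_x,c_x\}\big]_+,\qquad a^+_x=\big[\min\{(d_K+C_K)q_x,c_x\}-A_sq_x\big]_+.$$

Let $D^\pm=\sum_xa^\pm_x$ and $\Delta=\min\{D^-,D^+\}$. Reading $0/0$ as $0$, define

$$z_s(x)=A_sq_x-\frac{\Delta}{D^-}a^-_x+\frac{\Delta}{D^+}a^+_x.\tag{10}$$

For $q_x>0$, the child states are $A_{sx}=z_s(x)/q_x$ and $B_{sx}=\min\{A_{sx},c_x/q_x\}$. The algorithm runs the sequential selector with $\alpha_s=(A_s-d_K)/C_K$. It then runs BV with the proposal conditionals $z_s(x)/A_s$.

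**Corollary 5 (Losslessness; Theorem 7 of the source paper).** *The path selected by SMS-LP1 has its law in $\mathcal S_K(q)\subseteq\mathcal R_K(q)$. The verified output, extended to length $L+1$ by sampling from $p$, has law $p$.*

Appendix B.2 gives the proof, including the correctness of BV.

## 7 CONCLUSION

SMS gates are splits of the draft distribution, and every selector supplies a split. These two facts, with one change in the order of sampling and the concavity of a minimum, prove realization and coverage at full strength.

**Limitations and Scope.** The original proof is already elementary. The simplification consists of replacing its separate calculations by one identity. As in the source paper, Eq. (8) concerns the best gate, and we prove no approximation ratio for the particular gate chosen by SMS-LP1.

## REFERENCES

Shipra Agrawal, Yichuan Ding, Amin Saberi, and Yinyu Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

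Anonymous. Shaping what to verify: Realizable multi-path speculative decoding. Under review at ICLR 2027, 2026.

K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, 245:493–501, 1978.

Matthias Bauer and Andriy Mnih. Resampled priors for variational autoencoders. In *AISTATS*, 2019. arXiv:1810.11428.

Shuchi Chawla, Jason Hartline, David Malec, and Balasubramanian Sivan. Multi-parameter mechanism design and sequential posted pricing. In *STOC*, 2010. arXiv:0907.2435.

Charlie Chen, Sebastian Borgeaud, Geoffrey Irving, Jean-Baptiste Lespiau, Laurent Sifre, and John Jumper. Accelerating large language model decoding with speculative sampling, 2023. arXiv:2302.01318.

Zhi-Kai Chen, Mo-Han Ding, Wen-Hao Guo, De-Chuan Zhan, and Han-Jia Ye. QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding, 2026. arXiv:2612.31275.

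Yaniv Leviathan, Matan Kalman, and Yossi Matias. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

Esa Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

Ziteng Sun, Ananda Theertha Suresh, Jae Hun Ro, Ahmad Beirami, Himanshu Jain, and Felix Yu. SpecTr: Fast speculative decoding via optimal transport. In *NeurIPS*, 2023.

Ziteng Sun, Uri Mendlovic, Yaniv Leviathan, Asaf Aharoni, Jae Hun Ro, Ahmad Beirami, and Ananda Theertha Suresh. Block verification accelerates speculative decoding. In *ICLR*, 2025. arXiv:2403.10444.

Rahul Thomas, David Hidary, and Arka Pal. Greedy multi-path block verification for faster decoding in speculative sampling, 2026. arXiv:2602.16961.

Qiqi Yan. Mechanism design via correlation gap. In *SODA*, 2011. arXiv:1008.1843.

## A PROOF OF THE MAIN THEOREM

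### A.1 Proof of Lemma 1

Multiply the conditions in Eq. (2) by $q(s)$. They say that $q(s)\alpha_s$ lies between $0$ and $q(s)$, equals $m$ at the root, and is additive over children. These numbers are therefore the prefix masses of a measure of total mass $m$ lying below $q$. Write this measure as $m\rho$ and the rest of $q$ as $(1-m)\sigma$.

Conversely, for any split the numbers $m\rho(s)$ have the same three properties. Hence $\alpha_s:=m\rho(s)/q(s)$, taken to be $0$ when $q(s)=0$, is a gate satisfying Eq. (4).

In both cases $r_\alpha=dq+Cm\rho=dq+(1-d)\rho$. ∎

### A.2 Proof of Theorem 2

The shuffled candidates are still independent with law $q$. By Eqs. (3) and (4), each of the first $K-1$ candidate–coin pairs can be generated coin first: toss heads with probability $m$, then draw the path from $\rho$ on heads and from $\sigma$ on tails.

Toss all $K-1$ coins before drawing any path. This fixes the selected position. With probability $(1-m)^{K-1}=d$, all coins show tails, and the selected path is the last candidate, drawn from $q$. Otherwise the selected position shows heads, and its path is drawn from $\rho$. Together with Eq. (5), this proves Eq. (6).

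Evaluating Eq. (6) at $s$ and using Eq. (4) gives $q^\Gamma(s)=q(s)A_s$. Since $A_s\ge d>0$, the conditionals follow by division. ∎

### A.3 Proof of Theorem 3

**Radial coverage.** Take a selector with output law $r$, and let $\sigma$ be the law of a uniformly chosen discarded candidate. The expected number of candidates equal to a path $y$ is $Kq(y)$. Counting the kept candidate and the $K-1$ discarded ones separately gives

$$Kq=r+(K-1)\sigma.\tag{11}$$

Thus $(r,\sigma)$ is a split at level $1/K$, and Lemma 1 places $\bar r:=d_Kq+(1-d_K)r$ in $\mathcal S_K(q)$. This is the first inclusion in Eq. (7). Theorem 2 gives the second.

**Objective coverage.** A minimum of concave functions is concave. By Eq. (1) and induction on $|s|$, each $\mu_r(s)$ is therefore concave in $r$, and so is $J$. Hence

$$J^\star_{\mathcal S}\ge J(\bar r)\ge d_KJ(q)+(1-d_K)J(r).$$

Optimizing over $r\in\mathcal R_K(q)$ and subtracting $J(q)$ gives Eq. (8). ∎

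## B PROOFS OF THE CONSEQUENCES

### B.1 Proof of Proposition 4

**The bound.** Substituting Eq. (11) into the definition of $\bar r$ gives $\bar r=(1-\delta_K)r+\delta_K\sigma$. Since $J-1$ is concave and nonnegative, $J(\bar r)-1\ge(1-\delta_K)(J(r)-1)$. Optimizing over $r$ gives Eq. (9).

**Sharpness.** Take $L=1$, $\mathcal V=\{a,b\}$, $p(a)=1$ and $q(a)=\varepsilon\in(0,1/K]$. Then $J(r)=1+r(a)$. The best selector returns $a$ whenever it appears, so

$$J^\star_{\mathcal R}-1=1-(1-\varepsilon)^K=K\varepsilon+O(\varepsilon^2),\qquad J^\star_{\mathcal R}-J(q)=(K-1)\varepsilon+O(\varepsilon^2).$$

The largest value of $\rho(a)$ in a split at level $1/K$ is $K\varepsilon$. By Lemma 1, $J^\star_{\mathcal S}=1+d_K\varepsilon+(1-d_K)K\varepsilon$, so

$$J^\star_{\mathcal S}-1=(1-\delta_K)K\varepsilon,\qquad J^\star_{\mathcal S}-J(q)=(1-d_K)(K-1)\varepsilon.$$

As $\varepsilon\to0$, the two ratios tend to $1-\delta_K$ and $1-d_K$. ∎

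### B.2 Proof of Corollary 5

This proof is included for completeness. Its first step follows the source paper. Its second step restates the BV analysis of Sun et al. (2025) in terms of masses, with a telescoping sum that corresponds to the node budgets of Thomas et al. (2026).

**SMS-LP1 defines a gate.** Each state depends only on its prefix, not on the other sampled candidates. Suppose $A_s\in[d_K,d_K+C_K]$, as holds at the root because $1=d_K+C_K/K$. In Eq. (10), both fractions lie in $[0,1]$, so

$$d_Kq_x\le A_sq_x-a_x^-\le z_s(x)\le A_sq_x+a_x^+\le(d_K+C_K)q_x.$$

Each of the two corrections sums to $\Delta$, so $\sum_xz_s(x)=A_s$. The child states thus lie in the same interval and average to $A_s$. By induction, $\alpha$ satisfies Eq. (2) with $m=1/K$, once we set $\alpha_s=0$ where $q(s)=0$. By Theorem 2, the selected path $X$ has a law $r\in\mathcal S_K(q)$ whose conditionals are the values $z_s(x)/A_s$ passed to BV.

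**BV is lossless.** Write $\mu=\mu_r$, extend it by zero at depth $L+1$, and put $n(s)=\sum_x\mu(sx)$. Eq. (1) gives $n(s)\le\mu(s)\le r(s)$. In this notation, BV passes each prefix $s$ of $X$ independently with probability

$$h(s)=\frac{\mu(s)-n(s)}{r(s)-n(s)},$$

where here $0/0$ is read as $1$. The empty prefix always passes. BV keeps the longest passing prefix $s$, of length $\tau$, and appends a token $x$ with probability proportional to

$$e(s,x):=\mu(s)p(x\mid s)-\mu(sx)\ge0.$$

We claim that $\Pr(X\text{ begins with }s,\ \tau\ge|s|)=\mu(s)$, and argue by downward induction on $|s|$. The event that $X$ begins with $s$ and $\tau>|s|$ has probability $n(s)$. This is trivial at depth $L$ and follows from the induction hypothesis otherwise. On the remaining mass $r(s)-n(s)$, the independent test at $s$ succeeds with probability $h(s)$. So BV keeps exactly $s$ with probability $\mu(s)-n(s)$, which proves the claim. Summing the claim over $s$ also shows that $J(r)=1+\mathbb E[\tau]$.

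Since $\sum_xe(s,x)=\mu(s)-n(s)$, the output is $sx$ with probability $e(s,x)$. Fix $y\in\mathcal V^{L+1}$ and let $\pi_t=\prod_{i=t+1}^{L+1}p(y_i\mid y_{<i})$. The extended output equals $y$ with probability

$$\sum_{t=0}^{L}e(y_{1:t},y_{t+1})\,\pi_{t+1}=\sum_{t=0}^{L}\big[\mu(y_{1:t})\,\pi_t-\mu(y_{1:t+1})\,\pi_{t+1}\big]=\pi_0=p(y).\qquad∎$$
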